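\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bF}{\bar F}
\newcommand{\bH}{\bar H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{A Sharp Decomposition Inequality for the $M^{X}/G/c$ Queue with Generalized Vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stationary $M^X/G/c$ queue whose servers take vacations according to an arbitrary non-preemptive, non-anticipating rule. Let $Q$ be the number of waiting customers and $Q_V$ the number seen by a server on vacation. With one server, $Q$ is distributed as $Q_V$ plus an independent ordinary queue length.

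Suppose that the batch size has two finite moments and the service time has three. We prove that for every $c$ there is a coupling with $Q\le Q_V+L$, $L\ge0$ and $E[L]\le \rho(\kappa+\beta)/(1-\rho)$, and we give an exact identity relating $E[Q]$ and $E[Q_V]$. Here $\rho$ is the load, $\beta$ is the mean equilibrium batch size, and $\kappa$ is an explicit functional of the ladder height of the symmetric random walk whose steps are plus or minus a service time.

For every service distribution and every load, no smaller constant is valid for all $c$. The constant exceeds the single-server one unless service is exponential, geometric or constant. If the service time has finite variance but no third moment, there is no bound uniform in $c$. When $(1-\rho)\sqrt c\to0$ and the third moment is finite, the single-server constant returns, and the classical independent sum is an asymptotic stochastic upper bound under every such rule.
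\end{abstract}

\section{Introduction}

Consider $c$ identical servers fed by a compound Poisson stream of customers with generally distributed service times. A service that has begun is never interrupted. Between services, however, a server may stay away even though customers are waiting. We call any time that a server spends not serving a {\it vacation}. The servers may leave together or separately, and their departures and returns may depend on the whole past. Multiple vacations, setup times, $N$-policies, and gated or limited service are all included.

Let $Q$ be the stationary number of waiting customers, and let $Q_V$ be this number as seen by a typical server on vacation. For $c=1$ the decomposition property states that $Q$ is distributed as $Q_V$ plus an independent copy of the queue length without vacations. In particular,
\begin{equation}\label{single}
E[Q]=E[Q_V]+\frac{\rho}{1-\rho}(\rho\kappa_0+\beta),\qquad
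\kappa_0=\frac{E[S^2]}{2E[S]^2},\qquad \beta=\frac{E[B(B-1)]}{2E[B]},
\end{equation}
where $S$ is a service time, $B$ is a batch size and $\rho$ is the load. The last term does not depend on the vacation rule.

This study determines what remains of that statement with many servers and general service. Let $F$ be the distribution of $S$. Let $H$ be the distribution of the first positive value of the symmetric random walk with steps $\pm S$. With bars denoting tails, define
\begin{equation}\label{kappa}
\kappa=\frac{\int_0^\infty \bH(x)^2/\bF(x)\,dx}{2\int_0^\infty \bH(x)^2\,dx}.
\end{equation}
We consider stationary systems with non-anticipating vacation rules, $E[B^2]<\infty$ and $E[S^2]<\infty$, and we prove the following.
\begin{enumerate}
\item If $E[S^3]<\infty$, then under a suitable coupling $Q$ exceeds $Q_V$ by at most a nonnegative variable of mean at most $\rho(\kappa+\beta)/(1-\rho)$, whatever $c$ and the rule are. For the means, the slack is exactly a multiple of the variance of a weighted count of the busy servers (Theorem \ref{main}).
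\item Up to absolute constants, $\kappa$ equals $E[S^3]/(E[S]E[S^2])$. It is strictly larger than $\kappa_0$ except for exponential, geometric and constant service (Theorem \ref{const}).
\item The bound is attained asymptotically when $(1-\rho)\sqrt c\to\infty$ with $\rho$ bounded away from zero. This holds also when $\kappa=\infty$, so the third moment is necessary (Theorem \ref{sharp}).
\item If $(1-\rho)\sqrt c\to0$ and $E[S^3]<\infty$, then $\kappa$ can be replaced asymptotically by $\kappa_0$, and the independent sum is an asymptotic stochastic upper bound. It is asymptotically exact if, in addition, the number of busy servers has variance $o(c)$ and $F$ is arithmetic or satisfies Cram\'er's condition (Theorem \ref{heavy}).
\end{enumerate}

Earlier work falls into two groups: (i) decompositions of vacation queues and (ii) bounds for multi-server queues.

In group (i), Fuhrmann and Cooper \cite{FC} prove the single-server property for generalized vacations, and Shanthikumar \cite{Sh} allows batch arrivals. See Doshi \cite{Do} for a survey. Our starting point is Kleiner, Frostig and Perry \cite{KFP}, who obtain a product of three terms for an $M^X/G/1$ working mode that alternates with an arbitrary vacation mode. For $c$ servers they treat a ``quasi'' $M^X/G/c$ model, in which the transferred customers are admitted one busy period at a time. Theorem \ref{working} below treats the actual $M^X/G/c$ working mode. For several {\it exponential} servers, Levy and Yechiali \cite{LY} analyze multiple vacations, and decompositions conditional on all servers being busy are proved in \cite{TLC,TZ,PD}. For general service, Gandhi and Harchol-Balter \cite{GH} give an approximate decomposition under staggered exponential setups. The {\it workload} decomposes in great generality \cite{BG,SGH,HS}. Passing from workload to queue length, however, leaves a term for the residual services seen by idle servers, and the direct estimate of this term grows linearly in $c$.

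In group (ii) there are no vacations. Li and Goldberg \cite{LG} bound the mean $GI/GI/c$ queue length by $C/(1-\rho)$ uniformly in $c$. They need only $2+\epsilon$ service moments, but their constant is very large. Hong \cite{Ho} obtains a small constant when the mean residual service time is bounded. Our bound is uniform in the vacation rule as well, and its constant is optimal for that problem.

Section 2 describes the model and proves the four results above. Section 3 applies them to multiple vacations, to the model of \cite{KFP} with $c$ servers, and to the ordinary queue.

\section{The Decomposition Result}

We first define the model and record some estimates that hold for every vacation rule. We then prove the decomposition and study its constant.

\subsection{Model Description}

Batches arrive according to a Poisson process and their sizes are i.i.d.\ copies of $B\ge1$. Let $\lambda$ be the arrival rate of {\it customers}, so that batches arrive at rate $\lambda/E[B]$. Service times are distributed as $S>0$. Write $m=E[S]$ and $m_k=E[S^k]$. Throughout,
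\[E[B^2]<\infty,\qquad m_2<\infty,\qquad a=\lambda m,\qquad \rho=a/c<1.\]
For a positive integer variable $U$, the equilibrium variable $U^e$ has $P(U^e=j)=P(U>j)/E[U]$, $j\ge0$. Thus $\beta=E[B^e]$.

Let $A$ count the arriving customers and let $N$ count the service starts. Denote the starting times by $s_n$ and the corresponding service times by $S_n$. The number of waiting customers $Q(t)$ and the number of busy servers $K(t)$ satisfy
\[Q(t)-Q(u)=A(u,t]-N(u,t],\qquad K(t)=\sum_n 1\{s_n\le t<s_n+S_n\}\le c .\]
The {\it age} of a customer in service at time $t$ is $t-s_n$. A {\it policy} is any way of choosing the $s_n$ for which the following holds.

\begin{assumption}\label{ass}
The process $Q$ is finite, and $Q$, $A$ and the marked points $(s_n,S_n)$ are jointly stationary on $\mathbb R$. There is a right-continuous filtration $(\cF_t)$ that records $Q$, the arrivals, the starts and the completions, and has the following property. For every finite stopping time $\tau$, given $\cF_\tau$, the arrival process after $\tau$ and the service times of the customers in service at $\tau$ are mutually independent. The former has its unconditional law, and the service time of a customer of age $x$ is distributed as $S$ given $S>x$.
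\end{assumption}

In words, the rule may use the past and external randomization, but it foresees neither arrivals nor service times. A process written without its argument is evaluated at time $0$, and $\|\cdot\|$ is the $L^2$ norm.

Let $\alpha\in L^2(\mathbb R)$. Let $\gamma(x,s)$ satisfy $E[\gamma(x,S)]=0$ for all real $x$ and $\int E[\gamma(x,S)^2]dx<\infty$. We call
\begin{equation}\label{noise}
\xi(t)=\int\alpha(t-u)\,(A(du)-\lambda\,du)+\sum_n\gamma(t-s_n,S_n)
\end{equation}
the {\it noise process} with kernels $(\alpha,\gamma)$.

\begin{lemma}\label{basic}
Fix the distributions of $S$ and $B$.

(i) Under every policy $E[N(0,y]]=\lambda y$ and $E[K]=a$. The second moments of $N(0,y]$ and $Q(y)-Q(0)$ are at most $Cc^2(1+y)^2$, where $C$ depends only on the two distributions.

(ii) Under every policy (\ref{noise}) converges in $L^2$, has mean zero, and
\[E[\xi^2]=\lambda\int\Big((1+2\beta)\alpha(x)^2+E[\gamma(x,S)^2]\Big)dx .\]

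(iii) For fixed kernels, $\xi^2/c$ is uniformly integrable over all $c$, all $\rho<1$ and all policies.
\end{lemma}

\begin{proof}
Number the starts after a fixed time in increasing order, breaking ties by server label. By Assumption \ref{ass} at $\tau=s_n$,
\begin{equation}\label{indep}
\text{$S_n$ has law $F$ and is independent of $\cF_{s_n}$, $A$ and all earlier service times, jointly.}
\end{equation}
The services that start in $(0,y]$ satisfy $\sum\min(S_n,1)\le c(y+1)$. Hence $N(0,y]$ is at most a renewal count at time $c(y+1)$. Together with $\lambda\le c/m$ this gives the second moment bounds. The difference $Q(y)-Q(0)$ of identically distributed variables is integrable, so it has mean zero. Thus $N$ has intensity $\lambda$, and Campbell's formula gives $E[K]=a$.

By (\ref{indep}), the terms of the sum in (\ref{noise}) over any bounded window are martingale differences, and they are orthogonal to the arrival part. Campbell's formula and the variance of a compound Poisson integral give (ii) on bounded windows. The general case follows by taking $L^2$ limits.

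For (iii), suppose first that the kernels are bounded and vanish for large $|x|$, and discard from the arrival part all batches above a fixed size. Burkholder's inequality and (i) give $E[\xi^4]\le C'c^2$. By the variance computation, a general $\xi/\sqrt c$ is approximated in $L^2$ by such variables, uniformly over all systems.
\end{proof}

The mean number of servers on vacation is $c-a$. We define $Q_V$ by
\[P(Q_V=j)=\frac{E[(c-K)1\{Q=j\}]}{c-a}.\]
For $c=1$ this is the law of $Q$ given that the server is not serving. For bounded $\varphi$,
\begin{equation}\label{cov}
E[\varphi(Q)]-E[\varphi(Q_V)]=\frac{\Cov(\varphi(Q),K)}{c-a}.
\end{equation}
Let $\mathcal C$ be the class of bounded, nondecreasing, $1$-Lipschitz functions on $\mathbb R$, and put
\begin{equation}\label{Delta}
\Delta=\sum_{j\ge0}\big(P(Q>j)-P(Q_V>j)\big)^+=\sup_{\varphi\in\mathcal C}\big(E[\varphi(Q)]-E[\varphi(Q_V)]\big).
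\end{equation}
Under the quantile coupling, $\Delta=E[(Q-Q_V)^+]$.

\subsection{Decomposition}

Consider the random walk that starts at $0$ and has i.i.d.\ steps $\pm S$, with an independent fair sign. It oscillates, so the law $H$ of its first positive value is proper. Let $\theta\in[1/2,1]$ be the probability that its first nonnegative value after time $0$ is not zero. For continuous $F$, $\theta=1$. With hats denoting characteristic functions, the Wiener--Hopf factorization (Feller \cite{Fe}, XII.1, XII.3 and XVIII.3) reads
\begin{equation}\label{WH}
1-\operatorname{Re}\hat F(\omega)=\theta\,|1-\hat H(\omega)|^2 .
\end{equation}
Read (\ref{WH}) as an identity between signed measures and evaluate it on $(x,\infty)$, $x\ge0$. With $H_1,H_2$ independent of law $H$, we get
\begin{equation}\label{tail}
\bF(x)=2\theta\Big(\bH(x)-\int\bH(x+y)\,dH(y)\Big)=2\theta P(x<H_1\le x+H_2).
\end{equation}
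The last probability is at least $P(x<H_1\le H_2)\ge\bH(x)^2/2$. Hence
\begin{equation}\label{ptw}
\theta\bH(x)^2\le\bF(x).
\end{equation}
In particular $\bH$ vanishes where $\bF$ does, and we use the convention $0/0=0$. Let $m_H=E[H_1]$. Integrating (\ref{tail}) once and twice gives
\begin{equation}\label{mom}
r(t):=E[(S-t)^+]=2\theta\int_0^\infty\bH(x)\bH(x+t)\,dx,\qquad m=2\theta\int_0^\infty\bH^2,\qquad m_2=2\theta m_H^2 .
\end{equation}
Therefore $m\kappa=\theta\int\bH^2/\bF$. Theorem \ref{const}, whose proof involves only the random walk, shows that $\kappa<\infty$ exactly when $m_3<\infty$.

Finally, if the customers in service have ages $x_1,\dots,x_K$, let
\[Z=\sum_{i=1}^{K}\frac{\bH(x_i)}{\bF(x_i)} .\]

\begin{theorem}\label{main}
Assume that $m_3<\infty$. For every $c$, every $\rho<1$ and every policy,
\begin{equation}\label{ineq}
\Delta\le\frac{\rho}{1-\rho}(\kappa+\beta).
\end{equation}
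That is, there is a coupling with $Q\le Q_V+L$, where $L\ge0$ has mean at most the right hand side. Moreover, $E[Q]$ and $E[Q_V]$ are finite or infinite together, $\Var(Z)<\infty$, and
\begin{equation}\label{ident}
E[Q]=E[Q_V]+\frac{\rho}{1-\rho}(\kappa+\beta)-\frac{\theta\Var(Z)}{c(1-\rho)} .
\end{equation}
\end{theorem}

The random walk enters for the following reason. By (\ref{cov}) we need the largest possible covariance of $Q$ and $K$. A policy can create covariance by holding customers back when many servers happen to be busy. But holding them back also lowers $K$, and this costs the Dirichlet energy of the process $Q$ for the symmetric walk. Because the policy can react only to the past, the best trade-off is given by the causal factor of this energy, which is $1-\hat H$.

\begin{proof}
{\it Step 1: quantities that do not depend on the policy.} This step does not use $m_3$. Let $g\ge0$ be a nonincreasing function on $[0,\infty)$ with $\int g^2/\bF<\infty$. It is integrable by the Cauchy--Schwarz inequality. Let $\xi_g$ be the noise process with kernels
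\[\alpha(x)=g(x),\qquad \gamma(x,s)=g(x)\Big(\frac{1\{s>x\}}{\bF(x)}-1\Big),\qquad x\ge0,\]
both zero for $x<0$. Its defining sums converge absolutely, and $\xi_g(t)$ is $\cF_t$-measurable.

For a service that started at time $-x\le0$, Assumption \ref{ass} gives
$P(S_n>x+y\,|\,\cF_0)=1\{S_n>x\}\bF(x+y)/\bF(x)$. The terms of (\ref{noise}) that come from after time $0$ have conditional mean zero. Hence, for $y\ge0$,
\begin{equation}\label{predict}
E[\xi_g(y)\,|\,\cF_0]=\xi_{g(\cdot+y)}(0).
\end{equation}
By Lemma \ref{basic}(ii) and polarization,
\begin{equation}\label{inner}
E[\xi_{g_1}(0)\xi_{g_2}(y)]=\lambda\langle g_1,g_2(\cdot+y)\rangle,\qquad\text{where }\ \langle g_1,g_2\rangle=\int_0^\infty g_1g_2\Big(\frac1{\bF}+2\beta\Big).
\end{equation}

For a distribution $G$ on $(0,\infty)$ and a process $W$, put
\[D_GW(t)=\int\big(W(t)-W(t-y)\big)\,dG(y).\]
Then $D_GQ(t)=\int_{(-\infty,t]}\bar G(t-u)(A-N)(du)$ when $G$ has a finite mean. Write $\xi_F$ for $\xi_{\bF}$. Its definition becomes
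\begin{equation}\label{reed}
K-a=\xi_F-D_FQ .
\end{equation}
For a stationary square-integrable $W$ define
\begin{equation}\label{energy}
\cE(W)=E[W\,D_FW]=\frac12\int E[(W(y)-W(0))^2]\,dF(y)=\theta\|D_HW\|^2 .
\end{equation}
The last equality follows by integrating the even function $E[W(0)W(y)]$ against the two measures in (\ref{WH}).

{\it Step 2: completing the square.} Since $\kappa<\infty$, the process $\xi_H=\xi_{\bH}$ is defined. As in (\ref{reed}), and by (\ref{inner}) and (\ref{mom}),
\begin{equation}\label{Z}
Z-\lambda m_H=\xi_H-D_HQ,\qquad \theta\|\xi_H\|^2=a(\kappa+\beta).
\end{equation}
Let $\varphi\in\mathcal C$ and $W(t)=\varphi(Q(t))$. By (\ref{tail}) and (\ref{predict}),
\[\xi_F(0)=2\theta\Big(\xi_H(0)-\int E[\xi_H(y)\,|\,\cF_0]\,dH(y)\Big).\]
Multiply by the $\cF_0$-measurable variable $W(0)$, and use $E[W(0)\xi_H(y)]=E[W(-y)\xi_H(0)]$. This gives $E[W\xi_F]=2\theta E[\xi_HD_HW]$. By (\ref{reed}), (\ref{energy}) and (\ref{Z}),
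\begin{equation}\label{master}
\Cov(W,K)=a(\kappa+\beta)-\theta\|\xi_H-D_HW\|^2-E[W\,D_F(Q-W)] .
\end{equation}

The last expectation is nonnegative. Indeed, $\chi(j)=j-\varphi(j)$ is nondecreasing, and $Q_0=Q(0)$ and $Q_1=Q(-y)$ have the same law. The rearrangement inequality gives
\begin{equation}\label{rearr}
E[\varphi(Q_0)(\chi(Q_0)-\chi(Q_1))]\ge0,
\end{equation}
first with $\chi$ truncated and then in general, by domination with $|Q_0-Q_1|$. Thus $\Cov(W,K)\le a(\kappa+\beta)$, and (\ref{ineq}) follows from (\ref{cov}) and (\ref{Delta}).

{\it Step 3: the identity.} Take $W_n=\min(Q,n)$. Since $E[\chi(Q_0)-\chi(Q_1)]=0$, the left side of (\ref{rearr}) equals
\[E[(n-Q_0)^+(Q_1-n)^+]\le E[(Q_0-Q_1)^21\{Q_1>n\}].\]
By Lemma \ref{basic}(i), $\int E[(Q_0-Q_1)^2]dF(y)<\infty$. So the last term of (\ref{master}) tends to zero by dominated convergence. The same domination shows that $\cE(W_n-W_{n'})\to0$ as $n,n'\to\infty$. By (\ref{energy}), $D_HW_n$ converges in $L^2$. Its limit is $D_HQ$, because that is its limit in $L^1$. Hence $\Cov(W_n,K)\to a(\kappa+\beta)-\theta\Var(Z)$, which is finite. Now (\ref{cov}) and monotone convergence give (\ref{ident}).
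\end{proof}

\noindent{\large\bf Special cases:}
\begin{enumerate}
\item $c=1$. Here $Z$ has at most one term, so $E[Z^2]=\lambda\int\bH^2/\bF$ and $\theta\Var(Z)=\rho\kappa-\rho^2\kappa_0$. The constant $\kappa$ cancels, and (\ref{ident}) reduces to (\ref{single}).

\item Exponential or constant service. Then $H=F$, $Z=K$ and $\kappa=\kappa_0$, with $\theta=1$ and $\theta=1/2$, respectively. Suppose that all servers wait for a very large backlog and then work until the system is empty. Then $\Var(K)$ is close to $c^2\rho(1-\rho)$, and $E[Q]<E[Q_V]$ for large $c$. So in general $Q$ is not $Q_V$ plus a nonnegative variable.

\item Erlang service with two phases of rate one. Factoring (\ref{WH}) gives $\bH(x)=(1+(\sqrt3-1)x)e^{-x}$, and
\[\kappa=\sqrt3-1+\frac{(2-\sqrt3)^2}{2}\int_0^\infty\frac{e^{-x}}{1+x}\,dx\approx0.7535,\qquad \kappa_0=0.75 .\]
\end{enumerate}

\begin{remark}
Equation (\ref{reed}) is a stationary form of Reed's infinite-server representation \cite{Re}, and the splitting of the noise into an arrival part and a service part goes back to \cite{KP}. Completing a square by spectral factorization is a classical device of linear-quadratic control. Monotone nonlinearities are handled as in (\ref{rearr}) by Zames and Falb \cite{ZF}.
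\end{remark}

\subsection{The Constant $\kappa$}

\begin{theorem}\label{const}
For every $F$ on $(0,\infty)$ with $m_2<\infty$,
\[\frac{m_3}{24\,m\,m_2}\le\kappa\le\frac{2m_3}{m\,m_2}.\]
Also $\kappa\ge\kappa_0$. Equality holds if and only if $S$ is exponential, constant, or a multiple of a geometric variable on $\{1,2,\dots\}$.
\end{theorem}

\begin{proof}
{\it Lower bound.} By (\ref{mom}) and the monotonicity of $\bH$,
\begin{equation}\label{rH}
r(t)\le2\theta m_H\bH(t).
\end{equation}
Thus $\theta\bH^2\ge r^2/(2m_2)$ and $m\kappa\ge(2m_2)^{-1}\int r^2/\bF$. For finite $t$,
\[\int_0^tx^2\bF(x)\,dx\le2\int_0^tx\,r(x)\,dx\le2\Big(\int_0^tx^2\bF(x)\,dx\Big)^{1/2}\Big(\int_0^\infty r^2/\bF\Big)^{1/2}.\]
Letting $t\to\infty$ gives $\int r^2/\bF\ge m_3/12$, as required.

{\it Upper bound.} Let $b=m_3/m_2<\infty$ and $h=E[\min(H_1,b)]$. Since $((s-b)^+)^2\le4s^3/(27b)$,
\[\int_0^br=\tfrac12\big(m_2-E[((S-b)^+)^2]\big)\ge\tfrac{23}{54}m_2 .\]
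By (\ref{rH}) and (\ref{mom}), $\theta h^2\ge\frac12(23/54)^2m_2\ge m_2/12$.

Let $U_H=\sum_{n\ge0}H^{*n}$. Iterating (\ref{tail}) gives
\begin{equation}\label{ren}
2\theta\bH(x)=\int\bF(x+y)\,U_H(dy)=E\big[U_H[0,S-x)\,1\{S>x\}\big].
\end{equation}
Wald's identity, applied to ladder heights truncated at $b$, gives $U_H[0,z)\le(z+b)/h$. By the Cauchy--Schwarz inequality in (\ref{ren}),
\[\theta\int_b^\infty\frac{\bH^2}{\bF}\le\frac1{4\theta h^2}E\Big[1\{S>b\}\int_b^S(S-x+b)^2dx\Big]\le\frac{m_3}{12\theta h^2}\le b .\]
By (\ref{ptw}), the interval $[0,b]$ contributes at most $b$. Hence $m\kappa\le2b$.

{\it Comparison with $\kappa_0$.} The Cauchy--Schwarz inequality gives $m_H^2\le m\int\bH^2/\bF$, which by (\ref{mom}) is $\kappa_0\le\kappa$. Equality means that $\bH$ is proportional to $\bF$, that is, $H=F$. The listed distributions satisfy $H=F$ by lack of memory.

Conversely, if $H=F$, then (\ref{tail}) becomes
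\[\Big(1-\frac1{2\theta}\Big)\bF(x)=\int\bF(x+y)\,dF(y),\qquad x\ge0 .\]
If $\theta=1/2$, the case $x=0$ shows that $S$ is constant. Otherwise we use the theorem of Lau and Rao \cite{LR}. It states that if $f\ge0$ is locally integrable, $\mu$ is a $\sigma$-finite measure on $[0,\infty)$ with $\mu\{0\}<1$, and $f(x)=\int f(x+y)\mu(dy)$ for almost all $x\ge0$, then almost everywhere $f(x)=e^{\nu x}p(x)$, where each point of the support of $\mu$ is a period of $p$.

By right continuity, $\bF(x+y)=e^{\nu y}\bF(x)$ for all $x\ge0$ and all $y$ in the support of $F$. If the support has a smallest point $d>0$, then $\bF=1$ on $[0,d)$ and $S/d$ is geometric. If it accumulates at $0$, then $\bF(x)=e^{\nu x}$ on a dense set, and $S$ is exponential.
\end{proof}

\subsection{Sharpness}

\begin{theorem}\label{sharp}
Fix distributions of $S$ and $B$ with finite second moments; $m_3=\infty$ is allowed. Let $c\to\infty$, with loads satisfying $\liminf\rho>0$ and $(1-\rho)\sqrt c\to\infty$. Then there are policies with $E[Q]<\infty$ for which
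\[\frac{1-\rho}{\rho}\big(E[Q]-E[Q_V]\big)\longrightarrow\kappa+\beta .\]
\end{theorem}

Since $E[Q]-E[Q_V]\le\Delta$, the right side of (\ref{ineq}) is the supremum of $\Delta$ over $c$ and the policy, at every fixed load. The extremal policies keep the queue close to a moving threshold, which is a linear function of the recent noise. We use the following standard fact to construct them.

\begin{lemma}\label{stable}
Start the ordinary first-come first-served $M^X/G/c$ queue with a square-integrable workload. Then its mean workload has a finite upper time average, and the time until it is empty has a finite mean.
\end{lemma}

\begin{proof}
Let $v_i$ be the work destined for server $i$. Each customer is added to the smallest $v_i$, which is at most $\sum v_i/c$. So $\sum v_i^2$ has drift at most $-2(1-\rho)\sum v_i+C$. This gives the first claim. The second follows from Foster's criterion, because from any bounded set a long enough gap in the arrivals empties the system.
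\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Fix $k<\kappa+\beta$. By (\ref{cov}), Theorem \ref{main} and a diagonal argument, it suffices to find policies with $E[Q]<\infty$ and $\Cov(Q,K)\ge ka-o(c)$. For stationary square-integrable $W$ put
\[J(W)=E[W\xi_F]-\cE(W).\]

{\it Step 1: a linear problem.} Take $\ell>0$ with $\bF(\ell)>0$ and let $g=\bH1_{[0,\ell)}$. For a finite measure $\pi$ on $[0,\infty)$ let $W_\pi(t)=\int\xi_g(t-y)\pi(dy)$. By (\ref{inner}), $J(W_\pi)/\lambda$ does not depend on $c$, $\lambda$ or the policy. It is weakly continuous in $\pi$, because $g/\bF$ is bounded and so the covariance functions involved are bounded and continuous.

Choose $\pi=\sum_{n\ge0}q^{n+1}H^{*n}$ with $0<q<1$. By (\ref{ren}) and monotone convergence, as $q\uparrow1$,
\[E[W_\pi\xi_F]=\lambda\int\langle g,\bF(\cdot+y)\rangle\,\pi(dy)\longrightarrow2\theta\lambda\langle g,g\rangle .\]
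The process $D_HW_\pi$ is obtained from $\xi_g$ by a filter with transfer function $q(1-\hat H)/(1-q\hat H)$. Its modulus is at most one, since for $|z|\le1$
\[|1-qz|^2-q^2|1-z|^2=(1-q)(1+q-2q\operatorname{Re}z)\ge0 .\]
Thus $\cE(W_\pi)\le\theta\lambda\langle g,g\rangle$. As $\ell$ increases to the right endpoint of $F$, $\theta\langle g,g\rangle$ increases to $m(\kappa+\beta)$. Consequently we can fix $\ell$, and a smooth $p\ge0$ with compact support in $(0,\infty)$, such that for $\pi(dy)=p(y)dy$
\begin{equation}\label{lin}
J(W_\pi)\ge ka\quad\text{in every system and under every policy.}
\end{equation}

{\it Step 2: the policy.} Choose $M$ with $M/\sqrt c\to\infty$ and $M/(c-a)\to0$. Write $[x]_M=\max(-M,\min(x,M))$ and define
\[T(t)=\int\big(M+[\xi_g(t-y)]_M\big)p(y)\,dy .\]
Then $0\le T\le T^*=2M\int p$, and $T$ is Lipschitz with constant $\Lambda=2M\int|p'|$. There are fixed $0<\ell_0<\ell_1$ such that $T(t)$ is determined by the events in $(t-\ell_1,t-\ell_0]$. The policy is the following: {\it start serving the first waiting customer whenever a server is free and $Q\ge T+1$}. From an empty past this defines the system step by step.

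We check that it has a stationary version for large $c$. Let $n_0=\lceil T^*\rceil+1$. Once customer $n$ is first in line, he starts no later than when a server is free and customer $n+n_0$ has arrived. By induction he starts no later than in the ordinary queue in which he arrives at the arrival time of customer $n+n_0$. Our mean workload therefore exceeds that of this ordinary queue by at most $n_0m$. It is also at least $mE[Q(t)]$. By Lemma \ref{stable}, the mean of the workload plus $Q$ has a finite upper time average. So for some $C_0$ this sum is at most $C_0$ during at least half of the time, in long-run expectation.

If no arrival and no start has occurred for a time $\ell_1$, then $T=0$, because $\lambda\int g\ge M$. In the absence of arrivals, then, customers cannot wait in front of $c$ idle servers for longer than $\ell_1$. From any state with workload plus $Q$ at most $C_0$, an arrival gap of a fixed length thus leads to the state ``empty for at least $\ell_1$''. This state occupies a positive expected fraction of time, and the system regenerates when it leaves it. The cycles have finite mean, so a stationary version exists, and $E[Q]<\infty$. It satisfies Assumption \ref{ass}, since its decisions use only the past.

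{\it Step 3: the queue follows the threshold.} Let $W=\min(Q,T+1)$. Just after a start, $Q\ge T$. If the last start up to time $0$ was at $-u$, then $Q(0)\ge T(0)-\Lambda u+A(-u,0]$. Hence
\[|W-T|\le1+\sup_{u\ge0}\big(\Lambda u-A(-u,0]\big).\]
For large $c$ the batch rate is at least $2\Lambda$. The supremum is then stochastically smaller than $\sup_u(u/2-\Pi(u))$ for a unit Poisson process $\Pi$, which has an exponential tail. So $\|W-T\|=O(1)$.

By Lemma \ref{basic}(iii), $\|\xi_g-[\xi_g]_M\|=o(\sqrt c)$. Thus $W$ differs from $W_\pi$ by a constant and a term of norm $o(\sqrt c)$. Constants do not affect $J$, and $\|W_\pi\|+\|\xi_F\|=O(\sqrt c)$. By (\ref{lin}), $J(W)\ge ka-o(c)$.

Finally, $Q>W$ implies $K=c$. By (\ref{reed}),
\begin{align*}
\Cov(Q,K)&=(c-a)E[Q-W]+J(W)-E[W\,D_F(Q-W)]\\
&\ge J(W)+(c-a-T^*-1)E[Q-W].
\end{align*}
The last term is nonnegative for large $c$.
\end{proof}

\subsection{The Independent Sum in Heavy Traffic}

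The policies above need spare capacity $c-a$ much larger than $\sqrt c$. If the spare capacity is much smaller than $\sqrt c$, no policy can imitate them. Put $\delta=1-\rho$ and $\sigma=\kappa_0+\beta$. Let $e_\sigma$ be exponential with mean $\sigma$ and independent of $Q_V$. Its law is the heavy traffic limit of $\delta Q$ in the ordinary $M^X/G/1$ queue.

\begin{theorem}\label{heavy}
Fix the distributions of $S$ and $B$, with $m_3<\infty$. Consider any sequence of systems and policies with $\delta\sqrt c\to0$. Then:

(a) $\limsup\delta\Delta\le\kappa_0+\beta$.

(b) $\sup_x\big(P(\delta Q>x)-P(\delta Q_V+e_\sigma>x)\big)\to0$.

(c) Suppose also that $\Var(K)=o(c)$, and that $F$ is arithmetic or $\limsup_{\omega\to\infty}|\hat F(\omega)|<1$. Then
\[\sup_x\big|P(\delta Q>x)-P(\delta Q_V+e_\sigma>x)\big|\to0 .\]
\end{theorem}

Note that $\Var(K)\le E[(c-K)^2]\le c^2\delta$. So the variance condition in (c) holds for every policy when $c\delta\to0$.

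\begin{proof}
{\it Step 1: a correction to the queue length.} Let $U_F(x)=\sum_{n\ge0}F^{*n}(x)$, which is zero for $x<0$. Set
\[\gamma(x,s)=\frac sm1\{x\ge0\}-U_F(x)+U_F(x-s),\qquad v(x)=E[\gamma(x,S)^2].\]
The renewal equation gives $E[\gamma(x,S)]=0$. We claim that $\int v<\infty$.

Take a renewal process $0=\tau_0<\tau_1<\cdots$ with interval law $F$ and overshoot $R(t)$. By telescoping,
\[m\sum_n\gamma(t-\tau_n,\tau_{n+1}-\tau_n)=t+R(t)-mU_F(t).\]
The terms are martingale differences, so $\Var R(t)=m^2\int v(t-u)\,dU_F(u)$. Integrating over $[0,2x]$ and using Wald's identity,
\[m^2U_F(x)\int_0^xv\le\int_0^{2x}E[R(t)^2]\,dt\le U_F(2x)\,m_3/3 .\]
Since $U_F(2x)\le2U_F(x)$, the claim follows.

Let $\Gamma$ be the noise process with kernels $(0,\gamma)$, and define
\[X(u,t]=A(u,t]-\lambda(t-u)+\sum_{u<s_n\le t}(S_n/m-1),\qquad X_y=X(0,y].\]
Since $D_FU_F=1_{[0,\infty)}$, the service kernel of $D_F\Gamma$ is $(s/m)\bF(x)-1\{s>x\}$ for $x\ge0$. Comparing kernels shows that $\xi_F(t)+D_F\Gamma(t)=\int X(t-y,t]\,dF(y)$. By (\ref{reed}),
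\begin{equation}\label{corr}
K(t)-a=\int X(t-y,t]\,dF(y)-D_F(Q+\Gamma)(t).
\end{equation}
Let $\mathcal G$ be generated by $\cF_0$ and the $S_n$ with $s_n\le0$. Both $Q(0)$ and $\Gamma(0)$ are $\mathcal G$-measurable. By Assumption \ref{ass} and (\ref{indep}),
\begin{equation}\label{X}
E[X_y|\mathcal G]=0,\qquad E[X_y^2|\mathcal G]=(1+2\beta)\lambda y+(2\kappa_0-1)E[N(0,y]\,|\,\mathcal G],\qquad E[X_y^2]=2\sigma\lambda y .
\end{equation}

{\it Step 2: convexity.} For $M\le\infty$ let $Q'=Q+[\Gamma]_M$ and $\Gamma'=\Gamma-[\Gamma]_M$. Let $\varphi\in\mathcal C$ have primitive $\Phi$. By (\ref{corr}) and stationarity,
\[\Cov(\varphi(Q'),K)=\int E\big[\varphi(Q'(y))\,(Q'(0)+X_y-Q'(y))\big]dF(y)-E[\varphi(Q')D_F\Gamma'].\]
For all $u,w$ we have $0\le\Phi(w)-\Phi(u)-\varphi(u)(w-u)\le(w-u)^2/2$. Use this with $u=Q'(y)$ and $w=Q'(0)+X_y$. The difference $\Phi(Q'(y))-\Phi(Q'(0))$ is integrable and has mean zero, and $E[\varphi(Q'(0))X_y]=0$. Taylor's formula now gives
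\begin{equation}\label{conv}
\Cov(\varphi(Q'),K)=I(\varphi)-\epsilon(\varphi)-E[\varphi(Q')D_F\Gamma'],
\end{equation}
where
\begin{gather*}
I(\varphi)=\int E\Big[X_y^2\int_0^1(1-z)\varphi'(Q'(0)+zX_y)\,dz\Big]dF(y),\\
0\le\epsilon(\varphi)\le\frac12\int E[(Q'(y)-Q'(0)-X_y)^2]\,dF(y).
\end{gather*}
By (\ref{X}), $0\le I(\varphi)\le a\sigma$.

{\it Step 3: proof of (a).} Choose $M$ with $M/\sqrt c\to\infty$ and $M\delta\to0$. We show that, uniformly in $\varphi\in\mathcal C$,
\begin{equation}\label{upper}
\Cov(\varphi(Q),K)\le I(\varphi)+o(c).
\end{equation}
We may assume that the left side is positive. Then (\ref{master}) gives $\|D_H\varphi(Q)\|\le2\|\xi_H\|$, so $\cE(\varphi(Q))=O(c)$. Since $\|\varphi(Q')-\varphi(Q)\|\le\|\Gamma\|=O(\sqrt c)$, also $\cE(\varphi(Q'))=O(c)$. By stationarity, the Cauchy--Schwarz inequality and Lemma \ref{basic}(iii),
\[|E[\varphi(Q')D_F\Gamma']|\le\big(2\cE(\varphi(Q'))\big)^{1/2}\|\Gamma'\|=o(c).\]
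Furthermore $E|K-a|=2E[(K-a)^+]\le2c\delta$. Replacing $Q'$ by $Q$ on the left of (\ref{conv}) therefore costs at most $2Mc\delta=o(c)$. This proves (\ref{upper}), and (a) follows from (\ref{cov}).

{\it Step 4: smooth test functions.} Let $\varphi(x)=f(\delta x)/\delta$, where $f$ is bounded, $0\le f'\le1$ and $|f''|\le C$. We claim that, uniformly in such $f$ and in $M\le\infty$,
\begin{equation}\label{I}
I(\varphi)=a\sigma E[f'(\delta Q)]+o(c).
\end{equation}
We have $|\varphi'(Q'+zX_y)-f'(\delta Q)|\le\min(1,C\delta(|\Gamma|+|X_y|))$, which tends to zero in probability. For fixed $y$, $X_y^2/c$ is uniformly integrable, and its mean is at most $2\sigma y/m$. Dominated convergence in $y$ gives
\[I(\varphi)=\frac12\int E[X_y^2f'(\delta Q)]\,dF(y)+o(c).\]
By (\ref{X}), it remains to show that $E[f'(\delta Q)(\tilde N-a)]=o(c)$, where $\tilde N=\int N(0,y]\,dF(y)$. By passing to subsequences we may assume that $c\to\infty$ or that $c$ is constant.

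Suppose that $c\to\infty$. The covariance of $N(0,y]$ and $N(0,y']$ equals that of $N(-y,0]$ and $N(-y',0]$. So $\tilde N$ has the same variance as $\int N(-y,0]\,dF(y)$. The latter differs from $K$ by the service part of $\xi_F$. Hence $\|\tilde N-a\|\le c\sqrt\delta+\sqrt a=o(c)$.

Suppose that $c$ is constant. Since $A(0,y]$ is independent of $Q(0)$,
\[E[f'(\delta Q)(N(0,y]-\lambda y)]=-E[\varphi'(Q(0))(Q(y)-Q(0))].\]
As $E[\varphi(Q(y))]=E[\varphi(Q(0))]$, Taylor's formula bounds this in absolute value by $C\delta E[(Q(y)-Q(0))^2]$. By Lemma \ref{basic}(i), the integral of this bound with respect to $F$ is $O(\delta)$. This proves (\ref{I}).

{\it Step 5: proof of (b).} We use the Stein equation of the exponential law. Fix $\eta>0$ and a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,-\eta]$ and $1$ on $[0,\infty)$. Let $f(u)=E[\psi(u+e_\sigma-x)]$. Then $f-\sigma f'=\psi(\cdot-x)$, and $\sigma f$ satisfies the conditions of Step 4 uniformly in $x$. By (\ref{cov}), (\ref{upper}) and (\ref{I}),
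\[E[f(\delta Q)]-E[f(\delta Q_V)]\le\sigma E[f'(\delta Q)]+o(1).\]
That is, uniformly in $x$,
\begin{equation}\label{stein}
E[\psi(\delta Q-x)]\le E[\psi(\delta Q_V+e_\sigma-x)]+o(1).
\end{equation}
The density of $\delta Q_V+e_\sigma$ is at most $1/\sigma$. Letting $\eta\downarrow0$ gives (b).

{\it Step 6: proof of (c).} Now take $M=\infty$, so that $\Gamma'=0$. Replacing $Q'$ by $Q$ on the left of (\ref{conv}) costs at most $\|\Gamma\|\Var(K)^{1/2}=o(c)$.

Let $\Xi$ be the process with increments $\Xi(t)-\Xi(u)=Q'(t)-Q'(u)-X(u,t]$. These increments are stationary and $L^2$-continuous, and $D_F\Xi=a-K$ by (\ref{corr}). The spectral representation of such processes (Doob \cite{Db}, XI.11) provides a measure $\mu$ with
\[\frac12\int E[(\Xi(y)-\Xi(0))^2]\,dF(y)=\int\frac{1-\operatorname{Re}\hat F(\omega)}{\omega^2}\mu(d\omega),\qquad
\Var(K)=\int\frac{|1-\hat F(\omega)|^2}{\omega^2}\mu(d\omega).\]
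At $\omega=0$ the integrands take their limiting values $m_2/2$ and $m^2$.

Under either condition on $F$ we have $1-\operatorname{Re}\hat F\le C|1-\hat F|^2$. This holds near $0$ by these limits. Elsewhere it follows from periodicity and continuity in the arithmetic case, and from a positive lower bound on $|1-\hat F|$ in the other case. Hence $\epsilon(\varphi)\le C\Var(K)=o(c)$. So (\ref{upper}), and with it (\ref{stein}), holds with equality.
\end{proof}

\begin{remark}
Theorems \ref{main}, \ref{sharp} and \ref{heavy} leave a gap at the Halfin--Whitt scale, where $(1-\rho)\sqrt c$ has a finite positive limit. Theorem \ref{main} applies there, but we do not determine the best constant. We also do not claim that $\kappa$ is optimal within narrower classes of rules, such as exhaustive service.
\end{remark}

\section{Applications}

Throughout this section $E[B^2]<\infty$, $m_3<\infty$ and $\rho<1$.

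\subsection{Multiple vacations}

Consider the model of \cite{LY}, with batch arrivals and general service and vacation times. A server that finds nobody waiting, after a service or a vacation, leaves for an independent time distributed as $V$, with $0<E[V^2]<\infty$. Assume that the system is in steady state.

Every vacation begins with $Q=0$. During it, $Q$ is at most the number of arrivals since it began. If vacations begin at rate $\nu$, then $c-a=\nu E[V]$ and $E[(c-K)Q]\le\nu\lambda E[V^2]/2$. By Theorem \ref{main},
\[E[Q]\le\frac{\lambda E[V^2]}{2E[V]}+\frac{\rho}{1-\rho}(\kappa+\beta)\qquad\text{for every }c .\]

\subsection{An $M^X/G/c$ working mode and a general vacation mode}

In the model of \cite{KFP}, a working period starts with $Y\ge1$ customers whose services begin afresh, and it ends when the system is empty. The vacation mode between working periods is arbitrary and has a finite mean length. It may include services, abandonments or disasters. We let the working mode be the ordinary first-come first-served $M^X/G/c$ queue. Denote by $Q_W$ the stationary number of waiting customers given the working mode.

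\begin{theorem}\label{working}
If $E[Y^2]<\infty$, then for every $c$
\[E[Q_W]\le\frac{\kappa+\beta}{1-\rho}-E[B^e]+E[Y^e].\]
\end{theorem}

The three terms correspond to the three factors in \cite{KFP}. For $c=1$ their result gives equality with $\rho\kappa_0$ in place of $\kappa$.

\begin{proof}
The working period $\mathcal T$ has a finite mean by Lemma \ref{stable}. By the renewal reward theorem, the law of $Q_W$ depends on the vacation mode only through the law of $Y$. We may therefore replace the vacation mode by the following one, which satisfies Assumption \ref{ass}.

When a working period ends, draw a new $Y$ and let the arrivals enter a buffer, without service. As soon as the buffer holds at least $Y$ customers, exactly $Y$ of them start the next working period. The remaining $R$ stay in the buffer until that period ends, and they are counted in $Q$. Customers who arrive during the working period join it directly.

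Let the partial sums of the batches that enter the buffer form a stationary renewal process on the integers, independent of the $Y$'s. The cycles are then stationary. The remainder $R$ is distributed as $B^e$ and is independent of $Y$ and of the working period. For each $0\le j<Y$, with probability $1/E[B]$ the buffer holds exactly $j$ customers during the vacation, and it then does so for a mean time $E[B]/\lambda$. So the vacation has mean length $E[Y]/\lambda$, and the integral of $Q(K-a)$ over it has mean $-mE[Y]E[Y^e]$.

By Wald's identity, the mean work done in a working period is $mE[Y]+aE[\mathcal T]$. Hence the integral of $K-a$ over that period has mean $mE[Y]$, and
\begin{equation}\label{ratio}
mE[Y]\le(c-a)E[\mathcal T].
\end{equation}
Customers outside the buffer wait only when $K=c$. In particular $E[Q_V]<\infty$, and Theorem \ref{main} gives $E[Q(K-a)]\le a(\kappa+\beta)$. Multiplying by the mean cycle length,
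\[(c-a)E[\mathcal T]E[Q_W]+mE[Y]\big(\beta-E[Y^e]\big)\le(\kappa+\beta)\big(aE[\mathcal T]+mE[Y]\big).\]
By (\ref{ratio}), $E[Q_W]\le\rho(\kappa+\beta)/(1-\rho)+\kappa+E[Y^e]$, which is the claim.
\end{proof}

\subsection{The queue without vacations}

In the ordinary $M^X/G/c$ queue $Q_V=0$. Theorems \ref{main} and \ref{const} give
\[E[Q]=\frac{a(\kappa+\beta)-\theta\Var(Z)}{c-a}\le\frac{\rho}{1-\rho}(\kappa+\beta)\le\frac{\rho}{1-\rho}\left(\frac{2E[S^3]}{E[S]E[S^2]}+E[B^e]\right).\]
The bound for Poisson arrivals in \cite{Ho} requires a bounded mean residual service time, while this one allows power tails with three finite moments. For single arrivals and two-phase Erlang service, the coefficient of $1/(1-\rho)$ is $1$ in \cite{Ho} and about $0.7535\rho$ here.

Finally, if $K<c$ then $Q=0$ and $D_FQ\le0$. By (\ref{reed}), $0\le c-K\le c\delta+|\xi_F|$. Let $\delta\sqrt c\to0$. Then $(c-K)^2/c$ is uniformly integrable and $E[c-K]/\sqrt c\to0$, so $\Var(K)=o(c)$. If $F$ is arithmetic or satisfies Cram\'er's condition, Theorem \ref{heavy}(c) shows that $(1-\rho)Q$ converges in distribution to $e_\sigma$ in the whole range $c=o((1-\rho)^{-2})$.

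\end{document}
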